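# Bidirectional Self-Predictive Learning Finds the Belief State of Linear-Gaussian POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-predictive learning is widely used in partially observable environments, where the encoder is a recurrent network and the desired representation is the belief state. Existing convergence analyses treat encoders without recurrence. We analyze two linear recurrent encoders, one reading the past and one reading the future, each trained only to predict the other. The environment is any stable linear-Gaussian POMDP with nondegenerate noise, of order $n$, and the width is any $k\ge n$. For whitened encoders, we prove that the stable equilibria are exactly the pairs that compute the forward and backward Kalman filters. With target networks whose first refresh is late enough, the dynamics reaches such a pair from almost every initialization. In contrast, a single encoder that predicts its own next state can fail from every non-optimal initialization. We then normalize the error by the covariance of the prediction. The resulting flow needs no target network and converges from a random initialization in polynomial time, at an exponential rate independent of the width. When $k=n$, a conservation law for recurrent weights lets us drop the whitening as well.

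## 1. Introduction

An agent that does not observe the state of its environment must decide what to remember. The classical answer is the belief state, the posterior of the hidden state given the history. Self-predictive algorithms such as PBL and BYOL-Explore (Guo et al., 2020; 2022) try to learn a substitute without modeling observations. They train a recurrent network to predict latent vectors that are themselves being learned.

Tang et al. (2022) explained why such training need not collapse in tabular MDPs. They also introduced *bidirectional* self-predictive learning, in which two representations predict each other. For doubly stochastic transition matrices, they showed that it increases an objective maximized by the top singular vectors. Their deep implementation runs one recurrent network forward in time and another backward, and they left a closer analysis of the partially observable case open.

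Treating histories as states does not settle that case. A tabular encoder can change its value on each history separately. A recurrent encoder applies one small map repeatedly, and whatever it discards at one step is lost at all later steps. Its target is produced by a second network with the same limitation. Could the two networks settle on a poor summary of the environment, each ignoring what the other ignores? Or does training lead to the belief state?

We study these questions for linear recurrent encoders in linear-Gaussian POMDPs, where the belief is computed by the Kalman filter. We assume neither reversibility nor knowledge of the exact order. Our contributions are as follows.

**Self-prediction as filtering.** Whenever the encoders are wide enough to represent the belief state, every stable equilibrium of the bidirectional dynamics represents it exactly (Theorem 1). With target networks, almost every initialization converges to such an equilibrium (Theorem 2). The learned state supports optimal control (Corollary 4).

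**The role of the backward encoder.** With one encoder predicting its own next state, the Kalman filter can repel all nearby trajectories (Proposition 3). Non-collapse alone therefore does not explain our positive results.

**Normalized bidirectional self-predictive learning.** The analysis suggests a reweighting of the loss under which both encoders can be updated simultaneously, with a global exponential rate (Theorem 6). Combined with a non-collapse law for recurrent weights (Theorem 5), it gives convergence of unconstrained semi-gradient descent at width $n$ (Theorem 7).

## 2. Background

The agent follows a fixed exploration policy and sees a zero-mean stationary process $(o_t)_{t\in\mathbb Z}$ in $\mathbb R^m$. The observation may include the action. Write $R_j=\mathbb E[o_{t+j}o_t^\top]$. A matrix is *stable* if its spectral radius $\rho$ is less than one.

**Assumption 1 (Finite order).** For $j\ge1$, $R_j=HF^{j-1}G$, where $F\in\mathbb R^{n\times n}$ is stable, $(F,G)$ is controllable and $(F,H)$ is observable. There are $\varphi_+\ge\varphi_->0$ such that
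$$\varphi_-I\preceq\sum_{j\in\mathbb Z}R_je^{-ij\omega}\preceq\varphi_+I\quad\text{for all }\omega .$$

The assumption is in force throughout. Controllability and observability only say that the order $n\ge 1$ is minimal. The assumption covers stable linear-Gaussian POMDPs with independent nondegenerate sensor noise and white Gaussian actions.

By stochastic realization theory (Lindquist and Picci, 2015), there is a linear function $x_t\in\mathbb R^n$ of $o_{\le t}$ such that, in a suitable basis,
$$x_t=Fx_{t-1}+K\epsilon_t,\qquad o_t=Hx_{t-1}+\epsilon_t,\qquad \operatorname{Cov}(x_t)=I,\qquad \operatorname{Cov}(x_t,o_t)=G. \tag{1}$$
Here $\epsilon_t$ is uncorrelated with $o_{<t}$, $\operatorname{Cov}(\epsilon_t)\succeq\varphi_-I$, and $F_*=F-KH$ is stable. Thus $x_t=F_*x_{t-1}+Ko_t$ is the steady-state Kalman filter.

In a minimal linear-Gaussian POMDP, $x_t$ is the posterior mean of the hidden state and the posterior covariance is constant. We therefore call $x_t$ the *belief state*. Our proofs use only second moments. They also apply to non-Gaussian processes, for which $x_t$ is the state of the best linear predictor.

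The time-reversed process satisfies Assumption 1 with the same $n$. Its filter has state $\tilde x_t$, a function of $o_{\ge t}$, and matrix $\tilde F_*$. The matrix $\Sigma=\operatorname{Cov}(x_t,\tilde x_{t+1})$ is invertible, and its singular values are the canonical correlations between past and future. We measure conditioning by
$$\chi=\max\Big\{2,\ n,\ \varphi_+,\ 1/\varphi_-,\ \sum_{j\ge0}\|F_*^j\|,\ \sum_{j\ge0}\|\tilde F_*^j\|\Big\}.$$

### 2.1 Recurrent encoders

The forward and backward encoders have states in $\mathbb R^k$:
$$z_t=Az_{t-1}+Bo_t,\qquad \tilde z_t=\tilde A\tilde z_{t+1}+\tilde Bo_t. \tag{2}$$
Write $\theta=[A\ B]$ and $\tilde\theta=[\tilde A\ \tilde B]$. Every forward definition has a backward counterpart, marked by a tilde.

A stable encoder is *whitened* if $\operatorname{Cov}(z_t)=I$. This is the analogue of the orthonormality assumption of Tang et al. Any stable encoder with nonsingular covariance can be whitened by a change of basis. For a whitened encoder, set
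$$C=\operatorname{Cov}(z_t,x_t),\qquad X=C^\top C\preceq I,\qquad \operatorname{err}(\theta)=\mathbb E\|x_t-C^\top z_t\|^2=\operatorname{tr}(I-X). \tag{3}$$
The encoder is *exact* if $\operatorname{err}(\theta)=0$, meaning that the belief state is a linear function of $z_t$. This requires $k\ge n$. Following Umenberger et al. (2022), we call it *informative* if $X\succ0$.

The closure $\mathcal M$ of the set of stable whitened encoders is a compact real-analytic manifold without boundary (Lemmas A.1, A.3 and B.2). The points added by taking the closure contain undamped oscillators disconnected from the observations. We initialize at stable encoders, and "almost every" refers to the volume measure of $\mathcal M$. For $k\ge n$, almost every initialization is informative.

## 3. Understanding the learning dynamics of recurrent self-prediction

Let $\tau$ denote training time. As in the tabular theory, the predictors are optimal and the targets carry a stop-gradient:
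$$\begin{aligned}
P&=\operatorname{Cov}(z_t,\tilde z_{t+1}), &\qquad \dot\theta&=-\nabla_\theta\,\tfrac12\mathbb E\|P^\top z_t-\operatorname{sg}(\tilde z_{t+1})\|^2,\\
\tilde P&=P^\top, &\dot{\tilde\theta}&=-\nabla_{\tilde\theta}\,\tfrac12\mathbb E\|\tilde P^\top\tilde z_{t+1}-\operatorname{sg}(z_t)\|^2 .
\end{aligned}\tag{4}$$
Gradients pass through the recurrence, with the predictors held fixed. They are then projected orthogonally onto the tangent spaces of $\mathcal M$ and $\tilde{\mathcal M}$. In the setting of Tang et al., this projection does nothing, by their non-collapse theorem. Here it keeps the recurrence stable at all finite times.

Appendix A shows that $P=C\Sigma\tilde C^\top$ and that (4) is gradient ascent on the SVD trace objective
$$f(\theta,\tilde\theta)=\tfrac12\|P\|_F^2=\tfrac12\operatorname{tr}(X\Sigma\tilde X\Sigma^\top). \tag{5}$$

### 3.1 Bidirectional self-predictive learning as Kalman filtering

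For a fixed target, the forward encoder ascends $J_W(\theta)=\frac12\operatorname{tr}(WX)$ with $W=\Sigma\tilde X\Sigma^\top$. The weight $W$ is positive definite exactly when the target is informative.

**Lemma 1.** *Let $k\ge n$ and $W\succ0$. At every critical point of $J_W$ on $\mathcal M$ that is not exact, the Hessian has a positive eigenvalue.*

The reason is a dimension count. The recurrent map has $k+m$ inputs and $k$ outputs, so it discards $m$ coordinates at each step. The encoder is exact precisely when these are uncorrelated with $x_t$. At a critical point, the backpropagated error is described by a $k\times n$ matrix that annihilates the discarded information. If anything useful is discarded, this matrix has rank below $k$. Some units then have no influence on present or future predictions. Writing the discarded signal into them costs nothing, and the predictor gains from it at second order.

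The joint problem is harder, because both encoders may be blind to the same part of the state. Such a pair still cannot be stable.

**Theorem 1.** *Let $k\ge n$. Every trajectory of (4) converges. For a point of $\mathcal M\times\tilde{\mathcal M}$, the following are equivalent:*

1. *it is a Lyapunov-stable equilibrium of (4);*
2. *it is a local maximum of $f$, not necessarily strict;*
3. *both encoders are exact.*

*For almost every initialization, the limit is exact unless both limiting encoders are uninformative.*

At an exact pair, $C$ and $\tilde C$ have orthonormal columns. The nonzero singular values of $P$ are then the canonical correlations between the entire past and the entire future. This is the partially observable counterpart of the SVD of the transition matrix.

### 3.2 Convergence with target networks

Practical algorithms compute targets with delayed copies of the encoders. Suppose that the targets equal the initial encoders until a time $\tau_1$. At each $\tau\ge\tau_1$, they are copies of the online encoders taken at times in $[\tau_1,\tau]$. Each predictor is optimal for its target. This includes periodic refreshes, and also a warm-up followed by (4).

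**Theorem 2.** *Let $k\ge n$. For almost every initialization there is a finite $\tau_0$ with the following property. Under every such schedule with $\tau_1\ge\tau_0$, both encoders converge to exact encoders, and both errors decay exponentially after $\tau_1$.*

**Remarks on the convergence.** We do not bound $\tau_0$. Without target networks, we also do not rule out that (4) converges, from a set of positive measure, to an unstable pair of uninformative encoders. The algorithm of Section 5 has neither limitation.

**Two encoders vs. one encoder.** Tang et al. also suggest a POMDP loss in which one history representation predicts its own next value. In our setting it is $\frac12\mathbb E\|P^\top z_t-\operatorname{sg}(z_{t+1})\|^2$, again with an optimal predictor and projection onto $\mathcal M$.

**Proposition 3.** *Let $m=n=k=1$, $R_0=1$ and $R_j=-2^{-j-2}$ for $j\ge1$. Under the single-encoder dynamics, $\inf_\tau\operatorname{err}(\theta_\tau)>0$ for every initialization that is not already exact.*

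## 4. Extensions of the theoretical analysis

**Control.** Consider the POMDP
$$s_t=F_0s_{t-1}+D_0a_t+\nu_t,\qquad y_t=H_0s_{t-1}+\nu_t',$$
with independent white Gaussian noises and $\operatorname{Cov}(\nu'_t)\succ0$. Let $F_0$ be stable, $(F_0,D_0)$ controllable and $(F_0,H_0)$ observable. Train on $o_t=(a_t,y_t)$, collected with i.i.d. standard Gaussian actions.

**Corollary 4.** *An exact encoder satisfies $C^\top A=F_*C^\top$ and $C^\top B=K$. Hence $C^\top z_t$ follows the steady-state Kalman recursion under every policy. For every positive definite quadratic cost, some linear function of $z_t$ is an optimal average-cost policy.*

**Non-collapse without whitening.** Optimal predictors and semi-gradients also prevent collapse of a recurrent encoder on their own, through a different conserved quantity.

**Theorem 5.** *Let $(A,B)$ follow the unprojected semi-gradient of a squared prediction loss, with the least-squares predictor. The loss may carry any positive semidefinite weight that is not differentiated. As long as $A$ is stable,*
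$$\mu=AA^\top-A^\top A+BB^\top$$
*is constant. If $\mu\succ0$, then $\operatorname{Cov}(z_t)\succeq c_0I$ throughout, where $c_0>0$ depends only on $\mu$ and the environment.*

For an encoder without memory, $A=0$ and $B=\Phi^\top$, so $\mu$ is the matrix $\Phi^\top\Phi$ of Tang et al. The condition $\mu\succ0$ holds on a nonempty open set even when $m<k$. For example, take $BB^\top=\alpha_0^2e_1e_1^\top$, $Ae_i=\alpha_ie_{i+1}$ for $i<k$ and $Ae_k=0$, with $\alpha_0>\dots>\alpha_{k-1}>0$.

## 5. Normalized bidirectional self-predictive learning

By Theorem 1, the only generic way to fail is a loss of rank. The squared loss does little to resist this, since weakly predicted directions receive little weight. We therefore measure the error relative to the covariance of the prediction. The forward loss becomes
$$\tfrac12\,\mathbb E\big\|P^\top z_t-\operatorname{sg}(\tilde z_{t+1})\big\|^2_{\Psi},\qquad \Psi=\operatorname{sg}\big(\operatorname{Cov}(P^\top z_t)^+\big), \tag{6}$$
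and similarly for the backward loss. Here $\|v\|^2_\Psi=v^\top\Psi v$ and $+$ denotes the pseudo-inverse. The loss uses only the two representations. Both encoders are updated simultaneously, as in (4).

**Theorem 6.** *There is an absolute constant $a$ such that the following holds for every $k\ge n$. If both encoders are initially informative, they remain so under the normalized dynamics and converge to exact encoders, with*
$$\operatorname{err}(\theta_\tau)\le\frac{\exp(-\tau/\chi^a)}{\det X(\theta_0)},\qquad \operatorname{err}(\tilde\theta_\tau)\le\frac{\exp(-\tau/\chi^a)}{\det\tilde X(\tilde\theta_0)} .$$
*Suppose each encoder is drawn uniformly from the operator-norm ball $\{\|\theta\|\le\frac12\}$ and then whitened. For $\varepsilon,\delta\in(0,\frac12]$, with probability at least $1-\delta$, both errors are at most $\varepsilon$ whenever*
$$\tau\ge\chi^a\,k^2(k+m)\log\frac1{\varepsilon\delta}.$$

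The rate does not involve the width, the initialization or the smallest canonical correlation. Normalization cancels the quality of the target: any informative target makes the forward encoder ascend $\frac12\log\det X$. The main step is a gradient inequality for this function that holds at every informative encoder.

At the minimal width, Theorem 5 can replace the whitening constraint.

**Theorem 7.** *Let $k=n$, and let both encoders follow the unprojected semi-gradient of (6), with least-squares predictors. Suppose they are initially stable and informative, with $\mu,\tilde\mu\succ0$. Then they remain stable and converge to exact encoders, with exponentially decaying errors.*

For an unwhitened encoder, $X$ and $\operatorname{err}$ refer to its whitened version.

**Remarks.** Time in Theorem 6 is that of the population ODE. We do not bound the number of discrete steps or samples. When $k>n$, a sample version of (6) would need to truncate the pseudo-inverse.

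## 6. Prior Work

**Dynamics of self-predictive learning.** The framework of Tang et al. (2022) has been extended to linear encoders of histories (Ni et al., 2024), to actions (Khetarpal et al., 2024) and to auxiliary tasks (Voelcker et al., 2024). Senge (2026) reports the almost-sure limit of the symmetric tabular ODE. Arbel et al. (2026) allow arbitrary square-integrable encoders and relate the stable equilibria to canonical correlation analysis. They also give an objective without spurious stable equilibria. In these dynamical analyses the encoders range over a linear space. Recurrent encoders of a fixed width do not, and restricting an objective to them could create new local optima.

**Belief states from past and future.** That canonical correlation analysis of past and future gives the Kalman state goes back to Akaike (1975). This identifies the global maximum of (5). Ni et al. (2024) and Hu et al. (2025) show that exact solutions of certain predictive objectives are sufficient statistics. Our results concern local optima and the training trajectory.

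**Learning filters by gradient descent.** The closest work is Umenberger et al. (2022). For supervised output estimation with a filter of exactly the true order, they prove that informative critical points are optimal. They obtain an $O(1/T)$ rate in discrete iterations, using a regularizer that enforces informativity and a reconditioning step. Our normalization plays the role of their regularizer. Theorems 1 and 2 need no such term, since they analyze the uninformative critical points directly. They also allow every $k\ge n$ and a learned target.

Uniqueness of critical points is classical for scalar ARMA likelihoods (Åström and Söderström, 1974) and for matrix $H_2$ approximation at the true degree (Baratchart and Olivi, 1998). Hardt et al. (2018) prove convergence for supervised identification under a restriction on the poles. Sattar et al. (2026) recover the Kalman state with a two-layer autoregressive model. All of these use fixed targets.

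**Techniques.** Obtaining a second-order direction from a rank deficiency is familiar from low-rank optimization (Journée et al., 2010). Moving unused units at no cost appears in the study of wide networks (Venturi et al., 2019). Equalizing the spectrum of the predictor or of the loss was studied for BYOL by Richemond et al. (2023) and Halvagal et al. (2023). Theorem 5 is a conservation law of the kind derived from symmetries by Kunin et al. (2021). The matrix $\mu$ is a moment map, whose link to controllability is known from quiver representations (King, 1994).

## 7. Conclusion

In linear-Gaussian POMDPs, two recurrent encoders that only predict each other can learn the exact belief state, at every width at which they can represent it. No reward, decoder or access to the hidden state is needed. It remains open whether (4) succeeds almost surely with neither target networks nor normalization. Finite-sample guarantees and nonlinear recurrences are further natural directions.

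## References

- Akaike, H. (1975). Markovian representation of stochastic processes by canonical variables. *SIAM J. Control*.
- Arbel, M., Terver, B., Ponce, J. (2026). PEIRA: Learning predictive encoders through inter-view regressor alignment. arXiv:2605.17671.
- Åström, K. J., Söderström, T. (1974). Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model. *IEEE Trans. Automatic Control*.
- Baratchart, L., Olivi, M. (1998). Critical points and error rank in best $H_2$ matrix rational approximation of fixed McMillan degree. *Constructive Approximation*.
- Brudnyi, Yu., Ganzburg, M. (1973). On an extremal problem for polynomials in $n$ variables. *Math. USSR Izvestiya*.
- Guo, Z. D., et al. (2020). Bootstrap latent-predictive representations for multitask reinforcement learning. *ICML*.
- Guo, Z. D., et al. (2022). BYOL-Explore: Exploration by bootstrapped prediction. *NeurIPS*.
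- Halvagal, M. S., Laborieux, A., Zenke, F. (2023). Implicit variance regularization in non-contrastive SSL. arXiv:2212.04858.
- Hardt, M., Ma, T., Recht, B. (2018). Gradient descent learns linear dynamical systems. *JMLR*.
- Hu, E. S., et al. (2025). The belief state transformer. *ICLR*.
- Journée, M., Bach, F., Absil, P.-A., Sepulchre, R. (2010). Low-rank optimization on the cone of positive semidefinite matrices. *SIAM J. Optimization*.
- Khetarpal, K., et al. (2024). A unifying framework for action-conditional self-predictive reinforcement learning. arXiv:2406.02035.
- King, A. D. (1994). Moduli of representations of finite dimensional algebras. *Quart. J. Math.*
- Kunin, D., et al. (2021). Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. *ICLR*.
- Lee, J. D., et al. (2019). First-order methods almost always avoid strict saddle points. *Math. Programming*.
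- Lindquist, A., Picci, G. (2015). *Linear Stochastic Systems*. Springer.
- Łojasiewicz, S. (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna.
- Ni, T., et al. (2024). Bridging state and history representations: Understanding self-predictive RL. arXiv:2401.08898.
- Richemond, P. H., et al. (2023). The edge of orthogonality: A simple view of what makes BYOL tick. *ICML*.
- Sattar, Y., et al. (2026). Two-layer linear auto-regressive models estimate latent states. arXiv:2606.12691.
- Senge, S. (2026). LAIF: Autoresearch for the rest of us. arXiv:2612.01141, §10.37.5.
- Tang, Y., et al. (2022). Understanding self-predictive learning for reinforcement learning. arXiv:2212.03319.
- Umenberger, J., Simchowitz, M., Perdomo, J. C., Zhang, K., Tedrake, R. (2022). Globally convergent policy search over dynamic filters for output estimation. arXiv:2202.11659.
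- Venturi, L., Bandeira, A. S., Bruna, J. (2019). Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR*.
- Voelcker, C., et al. (2024). When does self-prediction help? arXiv:2406.17718.

---

# Appendices

Only second moments matter, so we take $(o_t)$ to be Gaussian. We write $\|\cdot\|$ for the operator norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The letter $c$, without a subscript, denotes a fixed power of $\chi$ that may change between occurrences. In particular, $c$ does not depend on $k$. Put $S=I-X$. Statements about the forward encoder apply to the backward one by reversing time.

## A. Detailed derivations of the ODE systems

### A.1 Whitened encoders

Whenever $\rho(A)\rho(F)<1$, define
$$C=\sum_{j\ge0}A^jBG^\top(F^\top)^j,\qquad V=\begin{pmatrix}CF^\top\\G^\top\end{pmatrix},\qquad \Xi=\begin{pmatrix}I&CH^\top\\HC^\top&R_0\end{pmatrix}. \tag{7}$$
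Then $C$ is the unique solution of $C=\theta V$, and it is a rational function of $\theta$. For stable $A$ it equals $\operatorname{Cov}(z_t,x_t)$. By uniqueness for the Lyapunov equation of $\operatorname{Cov}(z_t)$, a stable encoder is whitened exactly when $\theta\Xi\theta^\top=I$. We define
$$\mathcal M=\{\theta:\ \rho(A)\le1,\ \theta\Xi\theta^\top=I\}.$$
Lemma B.2 will show that its stable points are dense.

**Lemma A.1.**

1. *For some $\delta>0$, every solution of $\theta\Xi\theta^\top=I$ with $\rho(A)<1+\delta$ lies in $\mathcal M$.*
2. *For each $\theta\in\mathcal M$ there is a subspace $\mathcal D$, invariant under $A$ and $A^\top$, with $B^\top\mathcal D=0$ and $C^\top\mathcal D=0$. The matrix $A$ is orthogonal on $\mathcal D$ and stable on $\mathcal D^\perp$.*
3. *On $\mathcal M$, $c^{-1}I\preceq\Xi\preceq cI$. There is also a matrix $Q$ with $c^{-1}I\preceq Q\preceq cI$ and $A^\top QA\preceq Q$. Hence $\|\theta\|\le c$, $\|A^j\|\le c$ for all $j$, and $\mathcal M$ is compact.*

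*Proof.* Let $p^*A=\lambda p^*$ and $b=B^\top p$. Then $p^*C=b^*G^\top(I-\lambda F^\top)^{-1}$, and the constraint gives
$$(1-|\lambda|^2)\|p\|^2=b^*\Big(R_0+\sum_{j\ge1}(\lambda^jR_j^\top+\bar\lambda^jR_j)\Big)b .$$
For $|\lambda|=1$, the matrix on the right is the spectral density. It is therefore positive definite on some annulus $1\le|\lambda|\le1+\delta$. Comparing signs proves part 1.

If $|\lambda|=1$, the same identity gives $b=0$, and so $p^*C=0$. Then $p^*=p^*\theta\Xi\theta^\top=\lambda p^*A^\top$, that is, $Ap=\lambda p$. The span of the real and imaginary parts of all such $p$ is the required $\mathcal D$.

Start the block on $\mathcal D$ from a standard Gaussian vector independent of everything else. Every $\theta\in\mathcal M$ then has a stationary state $z_t$ with covariance $I$. With $\xi_t=(z_{t-1},o_t)$,
$$C=\operatorname{Cov}(z_t,x_t),\qquad V=\operatorname{Cov}(\xi_t,x_t),\qquad \Xi=\operatorname{Cov}(\xi_t).$$
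We have $\|C\|\le1$, $HH^\top\preceq R_0\preceq\varphi_+I$, and $R_0-HXH^\top\succeq\operatorname{Cov}(\epsilon_t)$. The last matrix is a Schur complement of $\Xi$, so the bounds on $\Xi$ follow.

On $\mathcal D^\perp$ let $N=\sum_jA^jBB^\top(A^\top)^j$. Parseval's identity gives $\varphi_-N\preceq I\preceq\varphi_+N$ there. Extend $N$ by the identity on $\mathcal D$. Then $ANA^\top\preceq N$, and $Q=N^{-1}$ works. ∎

### A.2 The discarded information

Complete $\theta$ by $m$ rows $\theta_\perp$ so that $z_t$ and $u_t=\theta_\perp\xi_t$ have joint covariance $I_{k+m}$. The vector $u_t$ is the part of the input that the encoder discards. Put
$$U=\operatorname{Cov}(u_t,x_t),\qquad \Delta=\operatorname{Cov}(u_t,z_{t-1}),\qquad \bar F=F-C^\top BH .$$
Then $\|\theta_\perp\|\le c$ and $\|U\|,\|\Delta\|\le1$.

**Lemma A.2.** *On $\mathcal M$,*
$$\|U\|_F^2\le\operatorname{err}(\theta)\le c\|U\|_F^2,\qquad \bar FC^\top=C^\top A+U^\top\Delta,\qquad \sum_{j\ge0}\|\bar F^j\|\le c .$$

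*Proof.* We have $\mathbb E[x_t\mid\xi_t]=C^\top z_t+U^\top u_t$, with error covariance $S-U^\top U$. The competing estimate $F_*C^\top z_{t-1}+Ko_t$ has error covariance $F_*SF_*^\top$. Thus
$$0\preceq S-U^\top U\preceq F_*SF_*^\top .$$
Iterating and taking traces gives the first claim.

Taking the covariance of $\mathbb E[x_t\mid\xi_t]$ with $z_{t-1}$ gives $FC^\top=C^\top(A+BHC^\top)+U^\top\Delta$. This is the second claim.

For the third, put $L=K-C^\top B$ and $e_t=x_t-C^\top z_t$. Then
$$e_t=\bar Fe_{t-1}+U^\top\Delta z_{t-1}+L\epsilon_t,$$
and the three terms are uncorrelated. So $S\succeq\bar FS\bar F^\top+\varphi_-LL^\top$. Telescoping gives $\sum_i\|\bar F^iL\|^2\le n/\varphi_-$. Since $\bar F=F_*+LH$,
$$\bar F^j=F_*^j+\sum_{i<j}\bar F^iLHF_*^{j-1-i}.$$
Young's convolution inequality gives $\sum_j\|\bar F^j\|^2\le c$. Hence $\|\bar F^{j_0}\|\le\frac12$ for some $j_0\le c$, and $\sum_j\|\bar F^j\|\le2\sum_{j<j_0}\|\bar F^j\|\le c$. ∎

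### A.3 Tangent vectors and gradients

For $W\succeq0$, define
$$\Lambda=\sum_{j\ge0}(A^\top)^jCW\bar F^j,\qquad Y=\Lambda C^\top .$$
Then $\Lambda=CW+A^\top\Lambda\bar F$. Multiplying by $C^\top$ and using Lemma A.2 gives
$$Y=CWC^\top+A^\top YA+A^\top\Lambda U^\top\Delta. \tag{8}$$

**Lemma A.3.** *$\mathcal M$ is a real-analytic manifold without boundary. Its tangent vectors correspond bijectively to pairs $(\Gamma,\Omega)$, with $\Gamma\in\mathbb R^{k\times m}$ and $\Omega\in\mathbb R^{k\times k}$ skew-symmetric, through*
$$\dot C=A\dot C\bar F^\top+\Gamma U+\Omega C,\qquad \dot\theta=\Gamma\theta_\perp+(\Omega-A\dot CH^\top B^\top)\theta. \tag{9}$$
*Moreover,*
$$\|\Lambda U^\top\|_F+\|Y-Y^\top\|_F\le c\,\|\nabla J_W\|_F. \tag{10}$$

*Proof.* Any direction, tangent or not, can be written uniquely as $\dot\theta=\Gamma\theta_\perp+T\theta$. Differentiating $C=\theta V$ gives $\dot C=A\dot CF^\top+\Gamma U+TC$. Setting $\Omega=T+A\dot CH^\top B^\top$ gives (9).

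The first equation of (9) has the unique solution
$$\dot C=\sum_jA^j(\Gamma U+\Omega C)(\bar F^\top)^j .$$
So $\dot\theta\mapsto(\Gamma,\Omega)$ is injective, and hence is a linear bijection onto all pairs of matrices of these sizes. By Lemmas A.1 and A.2, $\|\dot\theta\|_F\le c(\|\Gamma\|_F+\|\Omega\|_F)$.

The derivative of $\theta\Xi\theta^\top$ is $\Omega+\Omega^\top$, which ranges over all symmetric matrices. Lemma A.1(1) and the implicit function theorem give the first two claims. Finally,
$$dJ_W[\dot\theta]=\langle CW,\dot C\rangle=\langle\Lambda U^\top,\Gamma\rangle+\langle Y,\Omega\rangle .$$
Choosing $(\Gamma,\Omega)=(\Lambda U^\top,0)$ and then $(0,Y-Y^\top)$ proves (10). ∎

### A.4 The dynamics as gradient flows

The projection of the future onto the past lies in the span of $x_t$. The projection of the past onto the future lies in the span of $\tilde x_{t+1}$. Therefore $\operatorname{Cov}(z_t,\tilde z_{t+1})=C\Sigma\tilde C^\top$.

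On $\mathcal M$, with $P$ and the target fixed, the forward loss in (4) is a constant minus $\langle P,C\Sigma\tilde C^\top\rangle$. Its derivative is $-\langle CW,\dot C\rangle$ with $W=\Sigma\tilde X\Sigma^\top$. Hence $\dot\theta=\nabla J_W=\nabla_\theta f$.

The loss (6) is a constant minus $\langle(P^+)^\top,C\Sigma\tilde C^\top\rangle$. If both encoders are informative, then $P^+=(\Sigma\tilde C^\top)^+C^+$, and the derivative is $-\langle CX^{-1},\dot C\rangle$. The normalized dynamics is therefore
$$\dot\theta=\nabla\phi,\qquad \phi=\tfrac12\log\det X. \tag{11}$$
At each point, $\nabla\phi$ equals $\nabla J_W$ for the weight $W=X^{-1}$ at that point.

All these flows keep $A$ stable at finite times. Suppose that $\mathcal D\ne0$ at some time, and let $O$ be the reflection that negates $\mathcal D$. The map $(A,B)\mapsto(OAO,OB)$ is an isometry of $\mathcal M$ that preserves $X$ and fixes the current encoder. By uniqueness of ODE solutions, it fixes the initial encoder. That encoder is stable, so its state satisfies $Oz_t=z_t$. This contradicts $\operatorname{Cov}(z_t)=I$.

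## B. Proof of theoretical results

We use three published results.

- **(F1)** For a real-analytic function on a real-analytic Riemannian manifold, every gradient trajectory contained in a compact set converges to a critical point. All critical points sufficiently near a given one have the same value (Łojasiewicz, 1984).
- **(F2)** For a smooth function on a compact Riemannian manifold, the initial points from which gradient ascent converges to a critical point with a positive Hessian eigenvalue form a null set (Lee et al., 2019, applied to the time-one map).
- **(F3)** Let $\mathcal B\subset\mathbb R^\ell$ be a convex body and $\mathcal B'\subset\mathcal B$ a set of positive volume. Every polynomial $p$ of degree at most $d$ satisfies $\sup_{\mathcal B}|p|\le(4\ell\operatorname{vol}\mathcal B/\operatorname{vol}\mathcal B')^d\sup_{\mathcal B'}|p|$ (Brudnyi and Ganzburg, 1973).

**Lemma B.1.** *Let $\theta$ be a critical point of $J_W$, where $W\succeq0$. Then*
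$$\Lambda U^\top=0,\qquad Y=\sum_{j\ge0}(A^\top)^jCWC^\top A^j .$$
*The subspace $\mathcal N=\ker Y$ is $A$-invariant, equals $\ker\Lambda^\top$, contains $\ker C^\top$, and satisfies $WC^\top\mathcal N=0$.*

*Proof.* By (10), $\Lambda U^\top=0$ and $Y$ is symmetric. Iterate (8). The remainder $(A^\top)^j\Lambda C^\top A^j$ tends to zero by Lemma A.1, which gives the series.

Thus $\mathcal N=\{v:WC^\top A^jv=0\text{ for all }j\ge0\}$. This subspace is $A$-invariant and lies in $\ker\Lambda^\top$. The identities $Y=\Lambda C^\top=C\Lambda^\top$ show that it contains both $\ker C^\top$ and $\ker\Lambda^\top$. ∎

**Proof of Lemma 1.** Since $\theta$ is not exact, $U\ne0$ by Lemma A.2. As $\Lambda U^\top=0$, we have $\operatorname{rank}\Lambda<n\le k$, so $\mathcal N\ne0$.

Choose $\Gamma$ with columns in $\mathcal N$ and $\Gamma U\ne0$, and take $\Omega=0$ in (9). Then $\dot C\ne0$. Since $\mathcal N$ is $A$-invariant, the columns of $\dot C$ and $\dot\theta$ lie in $\mathcal N$. Hence $\Lambda^\top\dot\theta=0$ and $Y\dot\theta=0$.

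Freeze $\Lambda$ and $Y$, regard $\theta$ and $C$ as independent variables, and set
$$\mathcal L(\theta,C)=\tfrac12\operatorname{tr}(CWC^\top)+\langle\Lambda,\theta V-C\rangle-\tfrac12\langle Y,\theta\Xi\theta^\top-I\rangle .$$
This equals $J_W$ along $\mathcal M$. We have $V^\top=(C^\top\theta+U^\top\theta_\perp)\Xi$, so at the given point
$$\partial_\theta\mathcal L=\Lambda V^\top-Y\theta\Xi=0,\qquad \partial_C\mathcal L=CW+A^\top\Lambda F-\Lambda-A^\top YBH=0 .$$
The Hessian of $J_W$ in our direction is therefore the second derivative of $\mathcal L$ in the direction $(\dot\theta,\dot C)$. Since $V$ and $\Xi$ are affine in $C$, it equals
$$\operatorname{tr}(\dot CW\dot C^\top)+2\langle\Lambda,\dot\theta\dot V\rangle-\langle Y,\dot\theta\Xi\dot\theta^\top+2\dot\theta\dot\Xi\theta^\top\rangle=\operatorname{tr}(\dot CW\dot C^\top)>0. \qquad∎$$

The next lemma handles uninformative targets.

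**Lemma B.2.** *Let $k\ge n$ and $W\succeq0$, and let $\theta$ be a critical point of $J_W$. Arbitrarily close to $\theta$ there are stable informative $\theta'\in\mathcal M$ with $J_W(\theta')\ge J_W(\theta)$. Moreover, almost every stable point of $\mathcal M$ is informative.*

*Proof.* Choose orthonormal coordinates in which the first $r$ coordinates span $\mathcal N^\perp$. Since $\mathcal N$ is $A$-invariant, the first $r$ units do not read the others. They form a stable encoder, because $\mathcal D\subset\ker C^\top\subset\mathcal N$.

By Lemma B.1, the first $r$ rows $C_1$ of $C$ are linearly independent, and $J_W(\theta)=\frac12\operatorname{tr}(C_1WC_1^\top)$. Let $\mathcal A$ be the affine space of weights that share their first $r$ rows with $\theta$. Every $\theta'\in\mathcal A\cap\mathcal M$ has the same $C_1$, so $J_W(\theta')\ge J_W(\theta)$. It remains to find stable informative points of $\mathcal A\cap\mathcal M$ near $\theta$.

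*Step 1: $\mathcal A\cap\mathcal M$ is a manifold.* On $\mathcal A$, the upper-left $r\times r$ block of the constraint holds identically. Under (9), directions in $\mathcal A$ correspond to pairs $(\Gamma,\Omega)$ with columns in $\mathcal N$. For these, $\Omega+\Omega^\top$ ranges over all symmetric matrices with zero upper-left block. So $\mathcal A\cap\mathcal M$ is a manifold, and each $(\Gamma,0)$ with columns in $\mathcal N$ is tangent to it.

*Step 2: its stable points are dense.* Suppose a nonempty open subset contains no stable point. Pick a point of it where $\dim\mathcal D\ge1$ is minimal. The number of eigenvalues on the unit circle is upper semicontinuous, so $\dim\mathcal D$ is locally constant. The orthogonal projector $\Pi$ onto $\mathcal D$ is then a smoothly varying spectral projector. Also $\mathcal D\subset\mathcal N$, since the first $r$ units are stable.

Move in the direction $(\Gamma,0)$, where $\Gamma\ne0$ has columns in $\mathcal D$. By (9), $\Pi\dot\theta=\dot\theta$. Differentiating $\Pi A=A\Pi$ shows that $(I-\Pi)\dot\Pi\Pi$ intertwines the restrictions of $A$ to $\mathcal D$ and $\mathcal D^\perp$. Their spectra are disjoint, so this block vanishes and $\dot\Pi=0$.

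Differentiating $\Pi B=0$ and $\Pi A=A\Pi$ now gives $\dot B=0$ and $\dot A=\dot A\Pi$. Hence
$$\dot\theta\xi_t=\dot A\Pi z_{t-1}=\dot AA^\top\Pi z_t ,$$
which is uncorrelated with $u_t$. But $\operatorname{Cov}(\dot\theta\xi_t,u_t)=\Gamma\ne0$, a contradiction.

*Step 3: full rank is generic in $\mathcal A$.* We build the last $k-r$ units one at a time, ignoring whitening. Suppose the units built so far have covariance $C'$ with $x_t$, of rank below $n$. The row space of $C'$ cannot contain all rows of $C'F^\top$ and $G^\top$, because $(F,G)$ is controllable. So we can raise the rank by letting the next unit copy either a coordinate of $o_t$ or the previous value of an existing unit.

After $n-r$ steps the rank is $n$. Set any remaining units to zero. The result is a stable point of $\mathcal A$ with $\det(C^\top C)\ne0$. This function is rational, so it is nonzero almost everywhere on $\mathcal A$.

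*Step 4: conclusion.* Take a stable point of $\mathcal A\cap\mathcal M$ near $\theta$, and perturb it slightly within $\mathcal A$ to reach rank $n$. Its state covariance is close to $I$ and has upper-left block $I_r$. Whitening by the Cholesky factor is a small change of basis that fixes the first $r$ units. It gives the required point.

For the last claim, apply Step 3 with $r=0$. Whitening identifies the stable controllable pairs diffeomorphically with the product of the stable part of $\mathcal M$ and the positive definite matrices. It preserves the rank of $C$, so Fubini's theorem finishes the proof. ∎

Taking $W=0$ shows that stable points are dense in $\mathcal M$.

**Lemma B.3.** *There is $\varepsilon_0>0$ with the following property. Suppose both errors are at most $\varepsilon\le\varepsilon_0$ at time $\tau_1$, and all later targets are copied from times in $[\tau_1,\tau]$. Then both errors decay exponentially, and the trajectory after $\tau_1$ has length $O(\sqrt\varepsilon)$.*

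*Proof.* Constants with subscripts may depend on $k$ and $\Sigma$. Let $W_*=\Sigma\Sigma^\top$ and $h=\frac12\operatorname{tr}(W_*S)$, which is comparable to $\operatorname{err}(\theta)$.

An exact encoder maximizes $J_{W_*}$. There, Lemma B.1 gives $Y\succeq CW_*C^\top$, so $\Lambda$ has rank $n$. By compactness, the smallest singular value of $\Lambda$ is bounded below when $h$ is small. Then (10) and Lemma A.2 give $\|\nabla h\|_F^2\ge c_1h$.

The forward dynamics is $\dot\theta=-\nabla h+\nabla h'$, where
$$h'=\tfrac12\operatorname{tr}(W'S),\qquad W'=\Sigma\tilde S_{\rm target}\Sigma^\top\succeq0 .$$
A nonnegative function $g$ on $\mathcal M$ whose Hessian is bounded by $b$ satisfies $\|\nabla g\|_F^2\le2bg$. Hence $\|\nabla h\|_F^2\le c_2h$ and $\|\nabla h'\|_F^2\le c_2\|W'\|^2h$.

While all errors since $\tau_1$ are small, we thus have $\|\nabla h'\|_F\le\frac12\|\nabla h\|_F$. This gives $\dot h\le-c_1h/2$ and $\|\dot\theta\|_F=O(\sqrt h)$. The same holds for the backward encoder. So the errors remain small, and both claims follow by integration. ∎

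**Proof of Theorem 1.** Convergence follows from (F1). Lemma B.3 with no delay shows that (3) implies (1).

Suppose an equilibrium is not a local maximum. Then there are arbitrarily close points with larger $f$. Their trajectories converge to critical points with larger $f$. By (F1), these lie outside a fixed neighborhood of the equilibrium. So (1) implies (2).

Let $(\theta,\tilde\theta)$ be a local maximum. Lemma B.2, with $W=\Sigma\tilde X\Sigma^\top$, gives an arbitrarily close informative $\theta'$ with $f(\theta',\tilde\theta)\ge f(\theta,\tilde\theta)$. So $(\theta',\tilde\theta)$ is also a local maximum. Its backward weight $\Sigma^\top X(\theta')\Sigma$ is positive definite, and Lemma 1 shows that $\tilde\theta$ is exact. Now $W\succ0$, and Lemma 1 at the original point shows that $\theta$ is exact. So (2) implies (3).

Finally, by (F2), for almost every initialization the Hessian of $f$ at the limit is negative semidefinite. If one limiting encoder is informative, Lemma 1 makes the other exact. A second application makes both exact. ∎

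**Proof of Theorem 2.** Almost every initial target is informative. Against such a frozen target, an encoder ascends $J_W$ with $W\succ0$. By (F1), (F2) and Lemma 1, its error tends to zero from almost every starting point. By Fubini's theorem, this holds for both encoders for almost every initial pair. Choose $\tau_0$ after which both frozen-target errors stay below $\varepsilon_0$, and apply Lemma B.3. ∎

**Proof of Proposition 3.** Here $F=\frac12$, $HG=-\frac18$, and the spectral density is at least $\frac12$. A tangent perturbation satisfies $\mathbb E[\dot z_tz_t]=0$. The derivative of the loss is therefore
$$-P\,\mathbb E[\dot z_t(Az_t+Bo_{t+1})]=-PBH\dot C .$$
By (7), $B=C(1-AF)/G$. So the dynamics is
$$\dot\theta=\frac{H}{2G}\,P\,(1-AF)\,\nabla X .$$
The predictor $P=A+BHC$ is continuous on $\mathcal M$ and equals $\frac12$ at exact encoders. By compactness, $P>0$ whenever $X>1-\varepsilon$, for some $\varepsilon>0$. Since $H/G<0$ and $1-AF>0$, $X$ is non-increasing in that region. Hence $X(\theta_\tau)\le\max\{X(\theta_0),1-\varepsilon\}<1$ for all $\tau$. ∎

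**Proof of Corollary 4.** The data satisfy Assumption 1, and $x_t$ equals $\mathbb E[s_t\mid o_{\le t}]$ up to a change of basis. For an exact encoder,
$$C^\top Az_{t-1}+C^\top Bo_t=x_t=F_*C^\top z_{t-1}+Ko_t .$$
Since $\Xi\succ0$, the coefficients agree. The Kalman recursion does not depend on the policy. By the separation theorem of linear-quadratic-Gaussian control, an optimal next action is a linear function of its state. ∎

**Proof of Theorem 5.** For any $k\times k$ matrix $T$, the weight direction $(TA-AT,TB)$ perturbs $z_t$ by $Tz_t$. The least-squares residual is uncorrelated with $z_t$, so the semi-gradient is orthogonal to this direction. Thus
$$\dot AA^\top-A^\top\dot A+\dot BB^\top=0 .$$
Adding the transpose gives $\dot\mu=0$.

Let $\mathcal Z$ be the set of weights with the given $\mu\succ0$ and with $\rho(A)\le1$. On this set $\|B\|_F^2=\operatorname{tr}\mu$. If $A$ were unbounded, a limit of $A/\|A\|$ would be a nonzero normal matrix of spectral radius zero, which is impossible. So $\mathcal Z$ is compact.

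Every point of $\mathcal Z$ is controllable. Indeed, let $\Pi$ project onto the orthogonal complement of the reachable subspace. Then $\Pi B=0$ and $\Pi A=\Pi A\Pi$, so
$$\operatorname{tr}(\Pi\mu)=\|\Pi A\Pi\|_F^2-\|A\Pi\|_F^2\le0 .$$
This forces $\Pi=0$. By compactness, $\varphi_-\sum_{j<k}A^jBB^\top(A^\top)^j\succeq c_0I$ on $\mathcal Z$. For stable $A$, it follows that
$$\operatorname{Cov}(z_t)\succeq\varphi_-\sum_{j\ge0}A^jBB^\top(A^\top)^j\succeq c_0\sum_{j\ge0}A^{jk}(A^\top)^{jk}\succeq c_0I. \qquad∎ \tag{12}$$

**Lemma B.4.** *At every informative $\theta\in\mathcal M$, $\operatorname{err}(\theta)\le c\,\|\nabla\phi\|_F^2$.*

*Proof.* Take $W=X^{-1}$, so that $\Pi=CWC^\top$ is the orthogonal projector onto the range of $C$. Put
$$g=\|\Lambda U^\top\|_F+\|Y-Y^\top\|_F .$$
By (10), it suffices to show that $\operatorname{err}(\theta)\le cg^2$. Since $\operatorname{err}(\theta)\le n$, we may assume that $g$ is smaller than a suitable inverse power of $\chi$.

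Let $Y_s=(Y+Y^\top)/2$, and take $Q$ from Lemma A.1. Let $\eta\ge0$ be minimal with $Y_s+\eta Q\succeq0$. By (8),
$$Y_s\succeq\Pi+A^\top Y_sA-cgI\succeq\Pi-\eta Q-cgI. \tag{13}$$

We claim that $\eta\le cg$. If $\eta>0$, there is a unit vector $v$ with $(Y_s+\eta Q)v=0$. By (13), $\|\Pi v\|^2\le cg$. Put $v'=v-\Pi v$. Then $Yv'=\Lambda C^\top v'=0$, and so $\|Y_sv'\|\le g$. Therefore
$$\eta\,v'^\top Qv=-v'^\top Y_sv\le g .$$
Because $g$ is small,
$$v'^\top Qv\ge\lambda_{\min}(Q)-\|Q\|\sqrt{cg}\ge\lambda_{\min}(Q)/2 .$$
This proves the claim.

Now (13) gives $Y_s\succeq\Pi-\frac12I$. Any $w\in\mathbb R^n$ equals $C^\top y$ for some $y$ in the range of $C$, and $\|y\|\ge\|w\|$. Hence
$$\|\Lambda w\|=\|Yy\|\ge\|y\|/2\ge\|w\|/2 .$$
So $\|U\|_F\le2\|\Lambda U^\top\|_F\le2g$, and Lemma A.2 finishes the proof. ∎

**Proof of Theorem 6.** By (11), $\det X$ and $\det\tilde X$ are non-decreasing. The trajectory thus stays in a compact set of informative pairs. It exists for all time and converges by (F1). By Lemma B.4,
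$$\frac d{d\tau}\log\det X=2\|\nabla\phi\|_F^2\ge\frac{\operatorname{tr}(I-X)}c\ge\frac{1-\det X}c .$$
So $y=1/\det X-1$ satisfies $\dot y\le-y/c$. Since $\operatorname{err}(\theta)\le-\log\det X\le y$, the first claim follows.

For the second claim, let $\theta$ denote the weights before whitening. On the sampling ball, $\operatorname{Cov}(z_t)\preceq\varphi_+I$, and this covariance is almost surely nonsingular. Hence
$$\det X(\theta_0)\ge\varphi_+^{-n}\det(C^\top C).$$
Put $q=\det(I-F\otimes A)$. By Cramer's rule applied to $C=\theta V$, the entries of $qC$ are polynomials in $\theta$ of degree at most $kn$. So
$$p=q^{2n}\det(C^\top C)$$
is a polynomial of degree at most $d=2kn^2$ in $\ell=k(k+m)$ variables. On the sampling ball, $|q|\le2^{kn}$.

The Kalman weights $[F_*\ K]$, padded with zeros, have norm at most $c$. At these weights $C^\top C=I$ and $|q|\ge(1-\rho(F_*))^{n^2}\ge\chi^{-n^2}$. Thus $p\ge\chi^{-2n^3}$ there.

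Apply (F3) with $\mathcal B=\{\|\theta\|\le c\}$. Every subset $\mathcal B'$ of the sampling ball with probability at least $\delta/2$ satisfies
$$\sup_{\mathcal B'}p\ge\chi^{-2n^3}\big(8\ell(2c)^\ell/\delta\big)^{-d}.$$
So $p$ exceeds half this value with probability at least $1-\delta/2$. On that event,
$$\log\frac1{\det X(\theta_0)}\le c\,k^2(k+m)\log\frac1\delta .$$
A union bound over the two encoders and the first claim complete the proof, after enlarging $a$. ∎

**Proof of Theorem 7.** Let $Z=\operatorname{Cov}(z_t)$, so that $X=C^\top Z^{-1}C$. Since $k=n$ and both encoders are informative, $P=Z^{-1}C\Sigma\tilde C^\top$ is invertible. With $P$, the weight and the target fixed, the derivative of (6) is
$$\tfrac12\operatorname{tr}(Z^{-1}\dot Z)-\operatorname{tr}(C^{-1}\dot C)=-d\phi[\dot\theta].$$
The flow is thus Euclidean gradient ascent on $\phi$, and $\det X$ is non-decreasing.

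By Theorem 5, the trajectory lies in the compact set $\mathcal Z$. There $C$ is bounded and $Z\succeq c_0I$. Since $\det Z\le\det(C)^2/\det X(\theta_0)$, the matrix $Z$ is also bounded above. Then (12) keeps $\rho(A)$ away from one. So the trajectory stays in a compact set of stable informative encoders. It exists for all time and converges by (F1).

Finally, $\phi$ is invariant under changes of basis. At each point of the trajectory, the change of basis by $Z^{-1/2}$ acts linearly on the weights, with uniformly bounded norm and inverse. At the whitened point, the Euclidean gradient is at least as large as its projection onto the tangent space of $\mathcal M$. Lemma B.4 therefore holds along the trajectory, with a constant that depends on the initialization. Exponential decay follows as in Theorem 6. ∎
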